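# Reachability in Cooperating Systems is in NP unless the Glue-Code has Large 2-Edge-Connected Parts

Claude

*Autonomous unpublished manuscript*

**Abstract.** Reachability in cooperating systems is PSPACE-complete even if the subsystems form a line or a star. We ask how much glue-code this hardness needs. Call a maximal set of subsystems a *core* if it is connected and stays connected after deleting any one interaction. If cores have bounded size, reachability is in NP. It is PSPACE-complete on every class of architectures in which arbitrarily large cores can be constructed in polynomial time. Under the nondeterministic exponential time hypothesis, bounded cores characterize membership in NP for all classes. With one interaction per link, lines and stars are NP-complete, whereas rings are PSPACE-complete even for subsystems of bounded size. Such lines are solvable in polynomial time with three local states and NP-complete with four.

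## 1 Introduction

A cooperating system is given by finitely many subsystems and a glue-code that lists the ways in which they synchronize. Deciding whether it can reach a given global state is PSPACE-complete [13]. One may hope to do better by restricting who talks to whom. Majster-Cederbaum and Semmelrock [14] showed that this fails already for lines and stars. Every large connected graph contains a long line or a large star, so architectural constraints seem to have little to offer.

Their constraints, however, concern the interaction graph, which records whether two subsystems cooperate but not in how many ways. Both reductions in [14] put several interactions on a link and transmit data by choosing among them. What happens if each link is a single handshake? More generally, *which arrangements of interactions cause PSPACE-hardness?*

We answer this for interaction systems [9], including multiway interactions. The deciding parameter is the size of the largest core.

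1. If cores have bounded size, reachability is in NP.
2. If a class of architectures has cores of size at least $k$ that can be constructed in time polynomial in $k$, reachability on it is PSPACE-complete. For architectures of bounded degree, subsystems of bounded size suffice.
3. Assume the nondeterministic exponential time hypothesis. Then, on an arbitrary class, reachability is in NP iff cores have bounded size, and in P iff connected parts have bounded size.
4. On lines with one interaction per link, reachability is in P for three local states and NP-complete for four.

Thus both classes of [14] drop to NP when each link carries one interaction. One further interaction, closing the line to a ring, restores PSPACE-hardness. The reason is that an interaction separating the system transmits only the number of times it occurs. Inside a core, the order of occurrences lets every interaction transmit arbitrary data.

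Section 2 fixes the model. Sections 3 and 4 treat small and large cores, and Section 5 completes the classification. Section 6 considers lines with few local states. Earlier work is discussed in Section 7.

## 2 Interaction Systems

**Definition 1.** An **interaction system** has a finite set $K$ of **components**. Component $i$ has its own set of **ports** and a finite transition system $T_i$, labeled by these ports, with an initial state. The system also has a set $Int$ of **interactions**, which together cover all ports. An interaction is a nonempty set of ports of distinct components, its **participants**. Executing it moves each participant along a transition labeled by the respective port and leaves the other components unchanged.

An instance of the **reachability problem** is a system together with a target state for each component. It is **positive** if some sequence of interactions leads from the initial states to the target states. We write $N$ for its size.

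**Remark 1.** Let $\Sigma_i$ be the set of interactions in which $i$ participates, and let $w|_i$ be the projection of a word $w\in Int^*$ to $\Sigma_i$. Replace each transition of $T_i$ by one copy for every interaction containing its port. Then $T_i$ becomes an automaton over $\Sigma_i$. Let $L_i$ be the set of words leading from its initial state to its target. The instance is positive iff

$$\text{there is } w\in Int^* \text{ with } w|_i\in L_i \text{ for all } i\in K.$$

We call such a word a **solution**. Conversely, any automata over the alphabets $\Sigma_i$, each with one initial and one target state, define an instance: give $i$ a separate port for each $\alpha\in\Sigma_i$. We use this description throughout. The problem is in PSPACE [13].

**Definition 2.** The **architecture** of a system is the bipartite graph $H$ on $K\cup Int$ that joins each interaction to its participants. A **part** is a maximal set of components that are connected in $H$. Two components of a part are **tied** if they are connected in $H-\alpha$ for every $\alpha\in Int$. This is an equivalence relation, and its classes are the **cores**. We write $\kappa(H)$ for the largest size of a part and $\beta(H)$ for the largest size of a core.

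**Definition 3.** A system is **thin** if every interaction has at most two participants and any two components share at most one interaction. It is a thin **line**, **star** or **ring** if its interaction graph, which joins components that share an interaction, has that shape.

**Example 1.** The architecture of a thin line or star is a tree, so $\beta=1$. A thin ring is a single core. The pipeline and the client/server example of [14] have two interactions on each link, so each is a single core as well. Hence the interaction graph does not determine $\beta$.

**Definition 4.** For a class $\mathcal C$ of architectures, $\mathrm{Reach}(\mathcal C)$ is the reachability problem under the promise that the architecture belongs to $\mathcal C$, up to isomorphism. A parameter is **constructibly unbounded** on $\mathcal C$ if, given $k$, one can compute in time polynomial in $k$ a member of $\mathcal C$ on which it is at least $k$.

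Only our results on arbitrary classes need hypotheses. The exponential time hypothesis (ETH) says that, for some $\varepsilon>0$, satisfiability of 3-CNF formulas with $v$ variables cannot be decided in time $2^{\varepsilon v}$ times a polynomial. Its nondeterministic version (NETH) [4] says the same of nondeterministic algorithms for unsatisfiability. NETH implies ETH.

## 3 Membership in NP of Reachability in Systems with Small Cores

The idea is to merge each core into one component and to show that the merged components need only agree on numbers of occurrences. Let $\hat H$ be the simple graph obtained from $H$ by identifying the components of each core.

**Lemma 1.** $\hat H$ is a forest.

*Proof.* Suppose that $C_1,\alpha_1,\dots,C_r,\alpha_r$ is a cycle, where $r\ge2$. Delete any one interaction from $H$. The members of each core remain connected to each other, and at least $r-1$ of the $\alpha_t$ survive. So all members of $C_1,\dots,C_r$ remain connected. They are therefore tied, a contradiction. ∎

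For a core $C$, let $\Sigma_C=\bigcup_{i\in C}\Sigma_i$, and let $w|_C$ be the projection to $\Sigma_C$.

**Lemma 2.** Let a number $x_\alpha$ be given for each interaction and a word $w_C\in\Sigma_C^*$ for each core. If every $\alpha\in\Sigma_C$ occurs exactly $x_\alpha$ times in $w_C$, then there is a word $w$ with $w|_C=w_C$ for all $C$.

*Proof.* We use induction on $\sum x_\alpha$, the case $0$ being trivial. Take a core $C_1$ whose word is nonempty, with first letter $\alpha_1$. Since $x_{\alpha_1}>0$, all cores adjacent to $\alpha_1$ have nonempty words. If one of them, say $C_2$, has a first letter $\alpha_2\ne\alpha_1$, repeat the argument with $C_2$ and $\alpha_2$.

This produces a walk $C_1,\alpha_1,C_2,\alpha_2,\dots$ in $\hat H$ that never reverses its last step. By Lemma 1 it must end. It ends at an interaction $\alpha$ that is the first letter of the word of every adjacent core. Remove these first letters, apply the induction hypothesis, and prefix the result with $\alpha$. ∎

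Let $T_C$ be the synchronized product of the $T_i$ with $i\in C$. It has size $N^{O(|C|)}$ and accepts the words $u\in\Sigma_C^*$ with $u|_i\in L_i$ for all $i\in C$.

A **certificate** consists of natural numbers $x_\alpha$ and a natural multiplicity for each transition of each $T_C$. For every core $C$ it must satisfy the following conditions.

a) At every state $p$, outgoing minus incoming multiplicity equals $[p\text{ is initial}]-[p\text{ is the target}]$.

b) Every transition of positive multiplicity can be reached from the initial state along such transitions.

c) For each $\alpha\in\Sigma_C$, the transitions labeled $\alpha$ have total multiplicity $x_\alpha$.

**Theorem 1.** Reachability can be decided in nondeterministic time $N^{O(\beta(H))}$. In particular, $\mathrm{Reach}(\mathcal C)$ is in NP if $\beta$ is bounded on $\mathcal C$.

*Proof.* A shortest run to the target repeats no global state, so it has fewer than $2^N$ steps. Counting its transitions gives a certificate with $N$-bit numbers. Such a certificate can be guessed and checked in the stated time.

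Conversely, by Euler's theorem, a) and b) give a path in $T_C$ from the initial state to the target with exactly the prescribed multiplicities. By c) and Lemma 2, the labels of these paths are the projections of one word. That word is a solution. ∎

## 4 PSPACE-completeness of Reachability in Systems with Large Cores

We now let the interactions of a core carry values. In one phase every interaction occurs $D$ times, in two batches, and its value is the size of the first batch. Each participant guesses this size. A suitable order of the batches forces an inequality between the guesses. A second phase with complemented values forces the opposite inequality.

Fix a core $C$ with $|C|\ge2$. Let $E$ be the set of interactions with at least two participants in $C$, and put $E_i=E\cap\Sigma_i$. Let $\Gamma$ be the graph on $E$ in which two interactions are adjacent if they share a participant in $C$.

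**Lemma 3.** Every $i\in C$ has $|E_i|\ge2$. The graph $\Gamma$ is connected and has no cut vertex.

*Proof.* Consider a simple path in $H$ between two members of $C$. If it visited a component outside $C$, it would leave $C$ by one interaction and first return by another. This would give a cycle in $\hat H$. So the path stays in $C\cup E$.

Hence, for every interaction $\gamma$, the members of $C$ are connected inside $C\cup(E\setminus\{\gamma\})$. It follows that $\Gamma$ and all graphs $\Gamma-\gamma$ are connected. It also follows that $E_i\setminus\{\gamma\}$ is nonempty for every $\gamma$, so $|E_i|\ge2$. ∎

We use the $st$-numbering theorem of Lempel, Even and Cederbaum (see [7]). Given an edge $\{s,t\}$ of a connected graph without cut vertices, one can order the vertices in polynomial time so that $s$ is first, $t$ is last, and every other vertex has an earlier and a later neighbor. Let $\alpha_1,\dots,\alpha_m$ be such an order for $\Gamma$. Let $\rho\in C$ participate in both $\alpha_1$ and $\alpha_m$.

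Fix $D\ge3$. For a vector $x\colon E\to\{1,\dots,D-1\}$, define the **phase**

$$\varphi(x)=\alpha_1^{x(\alpha_1)}\cdots\alpha_m^{x(\alpha_m)}\ \cdot\ \alpha_1^{D-x(\alpha_1)}\cdots\alpha_m^{D-x(\alpha_m)}$$

and the **round** $\psi(x)=\varphi(x)\,\varphi(D-x)$. We call the two displayed factors the **halves** of the phase. The projections of $\varphi(x)$ and $\psi(x)$ to a component $i\in C$ depend only on the restriction $x_i$ of $x$ to $E_i$. We denote them by $\varphi_i(x_i)$ and $\psi_i(x_i)$.

**Lemma 4.** For each $i\in C$ let $x_i\colon E_i\to\{1,\dots,D-1\}$ be arbitrary. Suppose that $z,\bar z\in E^*$ satisfy $z|_i=\varphi_i(x_i)$ and $\bar z|_i=\varphi_i(D-x_i)$ for all $i\in C$. Then the $x_i$ are restrictions of one vector on $E$.

*Proof.* Choose a prefix of $z$ whose projection to $\rho$ is exactly the first half of $\varphi_\rho(x_\rho)$. Let $y(\alpha)$ count the occurrences of $\alpha$ in this prefix. Then $y=x_\rho$ on $E_\rho$. In particular, $y(\alpha_m)\ge1$ and $y(\alpha_1)\le D-1$.

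Let $\alpha_s,\alpha_t\in E_i$ with $s<t$. In $\varphi_i(x_i)$, the first batch of $\alpha_s$ precedes every $\alpha_t$, and all $D$ copies of $\alpha_s$ precede the second batch of $\alpha_t$. Therefore

$$y(\alpha_t)\ge1\ \Longrightarrow\ y(\alpha_s)\ge x_i(\alpha_s)\ge1,\tag{1}$$

$$y(\alpha_s)\le D-1\ \Longrightarrow\ y(\alpha_t)\le x_i(\alpha_t)\le D-1.\tag{2}$$

Every interaction except $\alpha_m$ has a later neighbor, so (1) gives $y\ge1$ everywhere by downward induction. Every interaction except $\alpha_1$ has an earlier neighbor, so (2) gives $y\le D-1$ everywhere by upward induction. Thus the premises of (1) and (2) always hold.

Fix $\alpha\in E$. Call a participant $i\in C$ *lower* if $i=\rho$ or $\alpha$ is not last in $E_i$. Call it *upper* if $i=\rho$ or $\alpha$ is not first in $E_i$. Both kinds exist, by the choice of the order and of $\rho$. Every participant in $C$ is of at least one kind, since $|E_i|\ge2$. For lower $i$ and upper $j$ we have shown

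$$x_i(\alpha)\le y(\alpha)\le x_j(\alpha).$$

The same argument for $\bar z$ gives $D-x_i(\alpha)\le D-x_j(\alpha)$. So every lower participant agrees with every upper one, and hence all agree. ∎

Suppose now that each $i\in C$ is given an automaton $\mathcal B_i$ with one initial and one final state, whose letters are vectors $E_i\to\{1,\dots,D-1\}$. Call these automata **compatible** if there is a sequence of vectors on $E$ whose restriction to $E_i$ is accepted by $\mathcal B_i$ for every $i\in C$.

We build an instance with architecture $H$. For $i\in C$, obtain $T_i$ from $\mathcal B_i$ by replacing each transition labeled $x_i$ with a fresh path labeled $\psi_i(x_i)$. The final state is the target. Every component outside $C$ has a single state, with a loop for each of its interactions in $E$. Interactions outside $E$ label no transition.

**Remark 2.** Each transition of $\mathcal B_i$ becomes $2D|E_i|$ transitions. This overhead does not depend on the size of the core.

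**Lemma 5.** The instance is positive iff the $\mathcal B_i$ are compatible.

*Proof.* If $x^1,\dots,x^h$ witnesses compatibility, then $\psi(x^1)\cdots\psi(x^h)$ is a solution.

Conversely, let $w$ be a solution. For $i\in C$ we have $w|_i=\psi_i(x_i^1)\cdots\psi_i(x_i^{h_i})$ for a sequence accepted by $\mathcal B_i$. Every $\alpha\in E_i$ occurs $2Dh_i$ times in $w$. By Lemma 3, all $h_i$ are therefore equal.

Let $z_p$ be the subsequence of $w$ that consists of occurrences number $(p-1)D+1$ through $pD$ of every interaction. Each local phase contains each of its letters exactly $D$ times, so $z_p|_i$ is the $p$-th phase of $w|_i$. Lemma 4, applied to $z_{2t-1}$ and $z_{2t}$, shows that the $x_i^t$ are restrictions of one vector $x^t$. ∎

**Theorem 2.** Let $\mathcal C$ be a class of architectures.

a) If $\beta$ is constructibly unbounded on $\mathcal C$, then $\mathrm{Reach}(\mathcal C)$ is PSPACE-complete.

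b) If $\beta$ is unbounded on $\mathcal C$ and $\mathrm{Reach}(\mathcal C)$ is in NP, then $\mathrm{NL}\subseteq\mathrm{NTIME}(n^d)$ for some fixed $d$, and NETH fails.

*Proof.* Let $\mathcal A_1,\dots,\mathcal A_k$, with $k\ge2$, be finite automata over $\{1,2\}$. After appending the letter $1$ to each language, we may assume that each has one initial and one final state.

Take a core with at least $k$ components and put $D=3$. Let $k$ of the components run the $\mathcal A_j$, reading a letter as the constant vector with that value. Let the others accept all sequences of constant vectors. Since $\Gamma$ is connected, a vector that is constant on each $E_i$ is constant on $E$. By Lemma 5, the instance is positive iff the $\mathcal A_j$ accept a common word. Deciding this is PSPACE-complete [12], which proves a).

For b), take a nondeterministic machine with a read-only input of length $n$ and $k\lceil\log n\rceil$ binary work cells, where $k\ge2$ is fixed. Following [11], split the work tape into $k$ equal stretches. Encode instructions by blocks of fixed length over $\{1,2\}$.

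The automaton $\mathcal A_j$ stores the control state, both head positions and the $j$-th stretch. It checks each instruction against the control state and the input symbol. If the work head is in its stretch, it also checks and updates the scanned cell. It accepts in the accepting control state. These automata have size $O(n^2\log n)$, and they accept a common word iff the machine accepts.

Fix one member of $\mathcal C$ with $\beta\ge k$. The reduction above then runs in polynomial time with an exponent independent of the machine. Composing it with the NP algorithm gives the fixed $d$.

Finally, for each $\varepsilon>0$, unsatisfiability of formulas with $v$ variables, padded to length at least $2^{\varepsilon v}$, is decidable in logarithmic space. So unsatisfiability is decidable in nondeterministic time $2^{d\varepsilon v}$ times a polynomial, contrary to NETH. ∎

Remark 2 also gives hardness with components of bounded size. We use a theorem of Wrochna [17]: there are a fixed finite alphabet and a fixed set of rules $ab\to a'b'$ for which it is PSPACE-complete to decide whether a word $u$ can be rewritten to a word $u'$ of the same length.

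**Theorem 3.** For every $\Delta$ there is an $s$ with the following property. If the architectures in $\mathcal C$ have maximum degree at most $\Delta$, and $\beta$ is constructibly unbounded on $\mathcal C$, then $\mathrm{Reach}(\mathcal C)$ is PSPACE-complete for components with at most $s$ states.

*Proof.* Let $|u|=|u'|=n\ge2$, and construct a core $C$ with $|C|\ge n$. The interaction graph on $C$ is connected and has degree at most $\Delta(\Delta-1)$. The start of a depth-first traversal of a spanning tree gives a walk $c_1,\dots,c_n$ that visits each component at most $\Delta^2$ times. Component $c_g$ stores position $g$ of the word.

Assign the gap between positions $g$ and $g+1$ to an interaction shared by $c_g$ and $c_{g+1}$. Each interaction receives at most $\Delta^3$ gaps. Choose $D$, depending only on $\Delta$, so that the values of an interaction can be mapped onto all ways of marking each of its gaps with a rule or with "idle".

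A state of $\mathcal B_i$ lists the letters at the positions stored by $i$. Its initial and final states are given by $u$ and $u'$. A vector on $E_i$ determines the marks of all gaps next to these positions. The automaton has a transition on this vector if, at each of its positions,

- at most one adjacent gap is marked with a rule, and
- if there is such a rule, the stored letter matches the corresponding letter of its left side.

The transition writes the corresponding letters of the right sides.

A common step of the $\mathcal B_i$ is precisely a parallel application of nonoverlapping rules. So the automata are compatible iff $u$ can be rewritten to $u'$. Lemma 5 and Remark 2 complete the proof. ∎

## 5 NP-hardness of Reachability in Systems with Large Parts

In any part, the components can be made to agree on one number. We combine this with the Chinese remainder encoding of Stockmeyer and Meyer [16].

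Let $c_1,\dots,c_k$, with $k\ge2$, be distinct components of one part. Let the word $z$ list every interaction of that part once. Given moduli $n_j$ and sets $F_j$ of residues, put

$$L_{c_j}=\{(z|_{c_j})^{t+1}\mid t\ge0,\ t\bmod n_j\in F_j\},$$

and put $L_i=(z|_i)^*$ for all other components. An automaton for $L_{c_j}$ is a cycle of $n_j$ copies of $z|_{c_j}$, with one further copy branching off to the target for each residue in $F_j$.

In a solution, components that share an interaction use the same exponent. Conversely, a common exponent $t+1$ gives the solution $z^{t+1}$. So the instance is positive iff some $t$ satisfies $t\bmod n_j\in F_j$ for all $j$.

**Theorem 4.** If $\kappa$ is bounded on $\mathcal C$, then $\mathrm{Reach}(\mathcal C)$ is in P. If $\kappa$ is constructibly unbounded, it is NP-hard. If $\kappa$ is unbounded, it is not in P unless ETH fails.

*Proof.* For bounded $\kappa$, search the product of each part separately.

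For the lower bounds, split the $v$ variables of a 3-CNF formula into $g\ge4$ groups of nearly equal size. Give the groups distinct primes, each at least $2^{\lceil v/g\rceil}$. Map the residues modulo each prime onto the assignments of its group.

For each of the $k=\binom g3$ triples of groups, let $n_j$ be the product of the three primes. Let $F_j$ contain the residues that satisfy all clauses lying within these groups. By the Chinese remainder theorem, the instance is positive iff the formula is satisfiable.

With $g=v$ and the first $v$ primes, this is a polynomial reduction whenever $\kappa$ is constructibly unbounded. For fixed $g$, one fixed architecture suffices and the primes can be chosen in $O(2^{v/g})$. A polynomial algorithm for $\mathrm{Reach}(\mathcal C)$ would then decide satisfiability in time $2^{cv/g}$ times a polynomial, with $c$ independent of $g$. This contradicts ETH. ∎

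Theorems 1–4 and Example 1 give the classification.

**Corollary 1.** Assume NETH. For every class $\mathcal C$ of architectures, $\mathrm{Reach}(\mathcal C)$ is in P iff $\kappa$ is bounded on $\mathcal C$, and in NP iff $\beta$ is bounded on $\mathcal C$.

**Corollary 2.** Without any hypothesis, reachability is NP-complete on thin lines and on thin stars. On thin rings it is PSPACE-complete, even with a fixed bound on the number of local states.

## 6 Reachability in Thin Lines with Few Local States

The components in Section 5 are large. For thin lines we now determine how many states NP-hardness needs.

Number the components $1,\dots,n$. Within a component, write $\ell$ and $r$ for the interactions with its left and right neighbor. Let

$$R_i=\{(|u|_\ell,|u|_r)\mid u\in L_i\},$$

where $|u|_\alpha$ counts the occurrences of $\alpha$ and a missing neighbor contributes $0$. By Lemma 2, the instance is positive iff there are $x_0,\dots,x_n$ with $x_0=x_n=0$ and $(x_{i-1},x_i)\in R_i$ for all $i$. A thin line is thus a nondeterministic straight-line program with one register.

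### 6.1 Four States

The following components serve as instructions. Division blocks unless it is exact, and $+S$ adds an arbitrary element of $S$.

| Language | States | Instruction |
|---|---|---|
| $(\ell r^d)^*$, $d\in\{2,3\}$ | $d+1$ | $\times d$ |
| $(\ell^d r)^*$, $d\in\{2,3\}$ | $d+1$ | $\div d$ |
| $\ell(\ell r)^*$ | 3 | $+\{-1\}$ |
| $(r\cup\ell r)(\ell r)^*$ | 3 | $+\{0,1\}$ |
| $(\ell\cup r)(\ell r)^*$ | 3 | $+\{-1,1\}$ |

Each of the last three consists of a two-state cycle through the target and a separate initial state. Every pair in $R_i$ obeys the stated instruction, and every pair of positive numbers that obeys it lies in $R_i$. Composition also gives $+\{-2,0\}$, $+\{0,1,2\}$ and $+\{-1,0,1\}$.

The idea is to read the binary digits of the register many times. Reading destroys them, so we guess them back and verify the guess by divisibility by a power of three. While reading, the lowest bit serves as a flag. We use two macros on a value $4y+2d+f$, where $d,f\in\{0,1\}$.

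**Skip** is the program
$$+\{-2,0\};\ \times3;\ +\{0,1\};\ \div4;\ \times2;\ +\{0,1\};\ \div3.$$
The division by $4$ can succeed only if the first instruction leaves a residue $0$ or $1$ modulo $4$. That instruction must therefore yield $4y+f$. Both later additions must then add $f$. The two divisions yield $3y+f$ and finally $2y+f$.

**Count** is the program
$$\times3;\ +\{0,1,2\};\ \div4;\ \times2;\ +\{-1,0,1\};\ \div3.$$
The first addition must add $e=2d+f$, so the macro blocks if $d=f=1$. Otherwise the first division yields $3y+e$. For $e=0,1,2$ the second addition must add $0,1,-1$, respectively. The result is $2y+d+f$.

**Theorem 5.** Reachability in thin lines with at most four states per component is NP-complete.

*Proof.* Membership follows from Theorem 1. For hardness we reduce from the NP-complete problem Exact Cover [8]: given $S_1,\dots,S_m\subseteq U$, are there $d_1,\dots,d_m\in\{0,1\}$ with $\sum_{j:\,u\in S_j}d_j=1$ for every $u\in U$?

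The first component has language $r^*$ and guesses a number. It is followed by $m$ instructions $\times3$. The register now holds an arbitrary multiple $X$ of $3^m$. Write

$$X=2^mY+\sum_{j=1}^m d_j2^{j-1},\qquad d_j\in\{0,1\}.$$

For each $u\in U$, append the following pass.

a) Execute $\times2$. Then, for $j=1,\dots,m$, execute Count if $u\in S_j$ and Skip otherwise.

b) Execute $+\{-1\};\ \div2$.

c) Execute $\times2;\ +\{0,1\}$ a total of $m$ times.

d) Execute $\div3$ a total of $m$ times, and then $\times3$ a total of $m$ times.

The last component has language $\ell^*$. The line has $O(m|U|)$ components.

Suppose that a pass starts with $X$. After $j$ macros the register holds

$$2\lfloor X/2^j\rfloor+\sum_{t\le j,\ u\in S_t}d_t,$$

unless the sum has exceeded $1$, in which case the program has blocked. So step b) succeeds iff $u$ is covered exactly once, and it leaves $Y$. Step c) produces an arbitrary number in $[2^mY,\,2^mY+2^m)$. The only multiple of $3^m$ in this interval is $X$. Step d) therefore forces the pass to end with $X$ again.

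Hence a successful execution yields an exact cover. Conversely, since $3^m$ is odd, every choice of $d_1,\dots,d_m$ arises from arbitrarily large multiples $X$ of $3^m$. For large $X$ all intermediate values are positive, so every exact cover yields a successful execution. ∎

### 6.2 Three States

With three states a component can double, but it cannot triple. This allows us to keep the register on a binary stack.

We first describe $R_i$. As in the usual proof of Parikh's theorem, every path arises by inserting simple cycles into a path of bounded length that visits the same states. So $R_i$ is a finite union of sets $b+\mathbb Np_1+\dots+\mathbb Np_h$, where the periods $p_t$ are nonzero count vectors of simple cycles. Their coordinates sum to at most $3$.

We may assume that the periods are linearly independent. Indeed, a dependence equates two positive integer combinations of disjoint sets of periods. Trading one side for the other as long as possible makes some coefficient bounded, which gives a finite union of sets with fewer periods.

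Thus $R_i$ is a union of **pieces** of three kinds, where $b=(b_1,b_2)\in\mathbb N^2$.

- A **rigid** piece is $b+\mathbb Np$ with $p\in\{(1,1),(1,2),(2,1)\}$.
- A **rectangular** piece is $\{b\}$, or $b+\mathbb Np$ with $p$ on an axis.
- A **wide** piece is $b+\mathbb Np+\mathbb Np'$ with $p,p'$ independent. Their slopes $\lambda<\mu$ belong to $\{0,\frac12,1,2,\infty\}$, so $\mu\ge2\lambda$.

**Remark 3.** Giving all one-participant interactions the same label does not change $R_i$. After this, there are only finitely many three-state components. Their decompositions can be stored in a fixed table, so all constants in them are bounded.

**Theorem 6.** Reachability in thin lines with at most three states per component is in P.

*Proof.* A shortest solution has fewer than $3^n$ letters, so we may restrict all values to $[0,4^n)$. Let $X_0=\{0\}$, and let $X_i$ be the image of $X_{i-1}$ under $R_i$ within this range. We must decide whether $0\in X_n$.

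Let $Y_0=\{0\}$, and let $Y_i\subseteq X_i$ be the image of $X_{i-1}$ under the nonrigid pieces. Put $M=9!$. A **segment** is the intersection of a subinterval of $[0,4^n)$ with a residue class modulo $M$. We compute each $Y_i$ as a union of $O(n)$ segments by alternating two steps.

*Step 1: given $Y_0,\dots,Y_i$, test whether $X_i$ meets a segment.* A number belongs to $X_i$ iff it is obtained, within the range, from some $Y_j$ with $j\le i$ by successive rigid pieces of $R_{j+1},\dots,R_i$. A rigid piece subtracts $b_1$, blocking below zero. It then keeps, doubles or exactly halves the value, and adds $b_2$. No intermediate value exceeds both the input and the output.

Store the value in binary on a stack, with the lowest bit on top. Doubling pushes a zero and halving pops one. An increment or decrement pops at most $2n$ equal bits, counts them in the control state, flips the next bit, and pushes back their complements. The control state also records the current instruction and the stack height, which enforces the range.

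This is a pushdown system of polynomial size, and each segment is a regular set of stacks with an automaton of polynomial size. Reachability between regular sets of pushdown configurations is decidable in polynomial time [2]. This gives the test.

*Step 2: given the test for $X_{i-1}$, compute $Y_i$.* Within the range, a rectangular piece is a product $I\times J$ of two unions of $O(1)$ segments. It contributes $J$ if $X_{i-1}$ meets $I$, and nothing otherwise.

A pair $(x,y)$ belongs to a wide piece iff $(x,y)-b\in\mathbb Zp+\mathbb Zp'$ and

$$x\ge b_1,\qquad \lambda(x-b_1)\le y-b_2\le\mu(x-b_1),\tag{3}$$

where the upper bound is void for $\mu=\infty$. Since $1\le|\det(p,p')|\le9$, the lattice condition depends only on $x$ and $y$ modulo $M$.

Divide the values $x\ge b_1$ into $O(n)$ segments according to $x\bmod M$ and the binary length of $x-b_1$, treating $x=b_1$ separately. In each segment that meets $X_{i-1}$, find the least and greatest elements $x^-$ and $x^+$ of $X_{i-1}$ by binary search.

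We have $x^+-b_1\le2(x^--b_1)$ and $\mu\ge2\lambda$. So the two real intervals for $y$ that (3) assigns to $x^-$ and $x^+$ intersect. Their union contains the interval of every $x$ in between. The contribution of this segment is therefore one interval restricted to known residues modulo $M$, that is, $O(1)$ segments.

Thus $Y_i$ has $O(n)$ segments, with a constant independent of $i$. Altogether we make polynomially many tests on inputs of polynomial size. A last test decides whether $0\in X_n$. ∎

## 7 Conclusion and Related Work

The hardness of lines and stars in [14] depends on having several interactions per link. What matters in general is the size of the cores: bounded cores give short certificates, and constructibly large cores give PSPACE-completeness, whatever their shape. We know of no earlier classification of architectures at the border between NP and PSPACE.

The closest complexity result is due to Kanellakis and Smolka [10], who reduce a subcase of their analysis of process networks to integer programming. As we recall it, that subcase consists of trees of constant-size processes with one action per link, so the idea of replacing such a link by a number should be credited to them. Their questions concern one distinguished process. Theorem 5 shows that prescribing a global target makes even lines of this kind NP-hard.

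Flow equations with connectivity constraints are used as necessary conditions in the INCA tool [15]. Theorem 1 shows that they become sufficient for reachability once the cores are merged. The proof of Lemma 2 is the familiar argument about chains of ungranted requests, as in Brookes and Roscoe [3].

In planning, Chen and Giménez [6] and Bäckström and Jonsson [1] relate tractability to the size of the connected parts of the causal graph. Theorem 4 is the counterpart of their results and uses standard techniques. It does not distinguish between intractable classes, which is the purpose of Theorems 1–3.

Censor-Hillel, Cohen, Gelles and Sela [5] showed that asynchronous networks can compute with contentless messages if they are 2-edge-connected, and that a bridge prevents nontrivial computation. This is the closest precedent for Section 4. Their simulation must work under every schedule and routes information along a cycle through the whole network. Our components may guess and block, which is an easier setting. In return, Lemma 5 covers multiway interactions and has purely local overhead.

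One question remains. An architecture does not record whether several interactions use the same port of a component. Our upper bounds allow such sharing, while our lower bounds choose separate ports. We do not know the classification when the sharing of ports is prescribed as well.
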